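# AN ELEMENTARY CONVERGENCE PROOF FOR THE SMOOTHING STOCHASTIC QUASI-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the smoothing stochastic quasi-Newton (S-SQN) method of Yousefian, Nedić, and Shanbhag, which uses unbiased gradient samples and uniformly bounded, uniformly positive definite scaling matrices. We give a short, self-contained analysis that needs no martingale convergence theorem. The idea is to cap the optimality gap and then square it. We obtain three results. (i) For nonsummable, square-summable stepsizes, we recover their almost sure convergence theorem. It covers objectives that are bounded below with uniformly bounded gradient second moments, and strongly convex objectives with locally bounded gradient second moments. In the latter case, almost every path converges to the smoothed solution or tends to infinity. (ii) For strongly convex objectives and their harmonic stepsize, we recover their $\mathscr O(1/k)$ bound on the expected smoothed gap when the iterates have a deterministic bound. (iii) We show that this bound can fail if the iterates are only bounded path by path, and we prove a localized version that remains valid.

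## 1 INTRODUCTION

Consider the stochastic program

$$\min_{x\in\mathbb R^n} f(x):=\mathsf E[F(x,\xi)], \tag{SO}$$

in which $\xi$ is a random vector in $\mathbb R^d$, the function $F:\mathbb R^n\times\mathbb R^d\to\mathbb R$ is measurable, and $f$ is finite. Stochastic approximation (Robbins and Monro 1951) treats (SO) by stepping along sampled gradients. Stochastic quasi-Newton methods rescale each sample by a matrix $H_k$ built from past information:

$$x_{k+1}:=x_k-\gamma_kH_k\nabla F(x_k,\xi_k). \tag{SQN}$$

Under Lipschitz continuity of $\nabla f$, such schemes were analyzed for strongly convex objectives by Byrd et al. (2016) and for nonconvex ones by Wang et al. (2017). Yousefian, Nedić, and Shanbhag (2017), henceforth YNS, removed the Lipschitz requirement by sampling the gradient at a randomly perturbed point. Their Theorem 1 establishes almost sure convergence, and their Theorem 2 gives a rate.

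**Motivation and summary of contributions:** The proof in YNS imports three results: a volume estimate for overlapping balls (Yousefian, Nedić, and Shanbhag 2012), the almost-supermartingale theorem of Robbins and Siegmund (1971), and a lemma on recursive sequences. Martingale convergence also underlies the related proofs of Bertsekas and Tsitsiklis (2000), Wang et al. (2017), Orabona (2020), Li and Milzarek (2022), and Weissmann (2026).

The strongly convex case has a further difficulty. The smoothness and moment bounds are only local, and one random step can leave the region where they hold. YNS use a single constant along the whole trajectory, which is justified when the bound on the iterates is deterministic. The closest work for a random bound is that of Patel, Zhang, and Tian (2022). For deterministic matrix stepsizes, they restrict the process to a ball, estimate the exiting step separately, and apply the Robbins–Siegmund theorem.

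We replace both the localization and the martingale theory by two observations.

1. *Cap the gap.* The function $V=\min\{f_\varepsilon-f_\varepsilon^*,m\}$, where $f_\varepsilon$ is the smoothed objective and $f_\varepsilon^*$ its infimum, satisfies the descent inequality for steps of every length, with only the local constant. Hence the convergence proof never stops the process.
2. *Square it.* Under strong convexity, the upward increments of $V(x_k)^2$ have a finite expected sum. Almost sure convergence then reduces to the convergence of a monotone sequence of real numbers.

The only probabilistic tools in the convergence and rate proofs are conditional expectation, Jensen's inequality, and the fact that a nonnegative series with finite expectation is almost surely finite. The volume estimate and the rate recursion are proved directly, in a few lines each.

Two hypotheses that YNS use implicitly are stated here, because the results are false without them. Theorem 1(a) needs $f$ to be bounded below, as $F(x,\xi)=x$ shows. The unrestricted expectation bounds of their Theorem 2 need more than pathwise boundedness (Example 1), and we prove them under a deterministic bound. Theorem 1(b) is proved as YNS state it, with a bound that may depend on the path.

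Several ingredients have precedents. Capping is a familiar device in supermartingale theory. Bottou (1998) summed the increments of a second Lyapunov sequence, using a quasi-martingale theorem. The principle that weighted summability and small increments force convergence appears in Alber, Iusem, and Solodov (1998) and Orabona (2020). Patel, Zhang, and Tian (2022) proved a convergence-or-divergence alternative in their setting. The chord argument in Lemma 1 is classical convex geometry, and the induction in Theorem 2 is standard (Nemirovski et al. 2009). The contribution here is the combination of capping and squaring, which we have not seen elsewhere.

Section 2 describes the scheme and the smoothing. Section 3 proves almost sure convergence, Section 4 treats the rate, and Section 5 concludes.

**Notation:** The norm $\|\cdot\|$ is Euclidean, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. The volume of the unit ball of $\mathbb R^n$ is $c_n$, with $c_0=1$. We set $\kappa=1$ for odd $n$ and $\kappa=2/\pi$ for even $n$. We write $t_+=\max\{t,0\}$, $\mathbf 1_E$ for the indicator of an event $E$, and *a.s.* for "almost surely".

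## 2 ALGORITHM OUTLINE

Fix $\varepsilon>0$ and $x_0\in\mathbb R^n$. The scheme of YNS is

$$x_{k+1}:=x_k-\gamma_kH_k\nabla F(x_k+z_k,\xi_k),\qquad k\ge0, \tag{S-SQN}$$

with deterministic stepsizes $\gamma_k>0$. Let $\mathscr F_k$ be the $\sigma$-algebra generated by $\{\xi_j,z_j:j<k\}$. The assumptions are numbered as in YNS.

**Assumption 1** (Differentiability) Each function $F(\cdot,\xi)$ is continuously differentiable.

**Assumption 2** (Bounded second moments) The function $x\mapsto\mathsf E[\|\nabla F(x,\xi)\|^2]$ is bounded on $\mathbb R^n$.

For strongly convex objectives, the following weaker condition takes its place.

**Assumption 2′** The function $x\mapsto\mathsf E[\|\nabla F(x,\xi)\|^2]$ is bounded on bounded sets.

**Assumption 3** (Samples) The $\xi_k$ are independent copies of $\xi$, and $f$ is differentiable with $\nabla f(x)=\mathsf E[\nabla F(x,\xi)]$.

**Assumption 4** (Perturbations) The $z_k$ are i.i.d., uniform on $B(0,\varepsilon)$, and independent of the sequence $\{\xi_k\}$.

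**Assumption 5** (Matrices) Each $H_k$ is symmetric and $\mathscr F_k$-measurable, with eigenvalues in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

**Assumption 6** (Stepsizes) $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

**Definition 1** (Smoothed function) For $z$ uniform on $B(0,\varepsilon)$, let $f_\varepsilon(x):=\mathsf E[f(x+z)]$ and $f_\varepsilon^*:=\inf f_\varepsilon$.

The following properties are known (Yousefian, Nedić, and Shanbhag 2012; Duchi, Bartlett, and Wainwright 2012). We prove them so that no part of the argument is imported.

**Lemma 1** (Properties of the smoothed function) Let Assumptions 1, 2′, and 3 hold.

(a) The function $f_\varepsilon$ is differentiable, and $\nabla f_\varepsilon(x)=\mathsf E[\nabla f(x+z)]$.

(b) Suppose that $D\subseteq\mathbb R^n$ and $C>0$ satisfy

$$\mathsf E[\|\nabla F(v,\xi)\|^2]\le C^2\quad\text{for all }v\in D+B(0,\varepsilon). \tag{1}$$

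Then, on $D$, the mapping $\nabla f_\varepsilon$ is bounded in norm by $C$ and is Lipschitz with constant

$$L:=\frac{2c_{n-1}}{c_n}\,\frac C\varepsilon=\frac{\kappa\, n!!}{(n-1)!!}\,\frac C\varepsilon .$$

(c) If $f$ is strongly convex with parameter $\mu>0$, then $f_\varepsilon$ has a unique minimizer $x_\varepsilon^*$, and

$$\frac\mu2\|x-x_\varepsilon^*\|^2\le f_\varepsilon(x)-f_\varepsilon^*\le\frac1{2\mu}\|\nabla f_\varepsilon(x)\|^2\quad\text{for all }x. \tag{2}$$

*Proof.* (a) By Jensen's inequality, $\|\nabla f(v)\|^2\le\mathsf E[\|\nabla F(v,\xi)\|^2]$. Thus $f$ is Lipschitz on bounded sets, and dominated convergence permits differentiation under the expectation.

(b) Let $x\ne y$ lie in $D$. By (a), $\nabla f_\varepsilon(x)$ is the average of $\nabla f$ over $B(x,\varepsilon)$, where $\|\nabla f\|\le C$. This gives the first claim. In the difference of the two averages the common part of the balls cancels, so

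$$\|\nabla f_\varepsilon(x)-\nabla f_\varepsilon(y)\|\le\frac{C\operatorname{vol}(S)}{c_n\varepsilon^n},\qquad S:=B(x,\varepsilon)\,\triangle\,B(y,\varepsilon).$$

A line parallel to $y-x$ meets the two balls in chords that are translates by $y-x$. It therefore meets $S$ in length at most $2\|x-y\|$. The lines that meet the balls are indexed by an $(n-1)$-dimensional ball of radius $\varepsilon$, so Fubini's theorem gives $\operatorname{vol}(S)\le2c_{n-1}\varepsilon^{n-1}\|x-y\|$. The second expression for $L$ follows from Wallis' integral $c_n/c_{n-1}=2\int_0^{\pi/2}\cos^n\theta\,d\theta$.

(c) Averaging the strong convexity inequality between $x+z$ and $y+z$ gives

$$f_\varepsilon(y)\ge f_\varepsilon(x)+\nabla f_\varepsilon(x)^T(y-x)+\frac\mu2\|y-x\|^2 .$$

Hence $f_\varepsilon$ is coercive and has a minimizer $x_\varepsilon^*$. Taking $x=x_\varepsilon^*$ gives uniqueness and the left inequality in (2). Minimizing both sides over $y$ gives the right one. □

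## 3 CONVERGENCE ANALYSIS

Suppose that $f_\varepsilon^*>-\infty$, and write $\varphi:=f_\varepsilon-f_\varepsilon^*\ge0$. For a level $m\in(0,\infty]$, define

$$D:=\{x:\varphi(x)<m\},\qquad V_k:=\min\{\varphi(x_k),m\},\qquad I_k:=\mathbf 1_{\{x_k\in D\}},\qquad h_k:=x_{k+1}-x_k .$$

The next lemma allows the iterates to leave and re-enter $D$ freely.

**Lemma 2** (Recursive bounds for the capped gap) Let Assumptions 1, 2′, 3, 4, and 5 hold, and let $f_\varepsilon^*>-\infty$. Suppose that $C$ satisfies (1) for this set $D$. Take $L$ from Lemma 1 and put $\sigma:=\lambda_{\max}C$. Then, for all $k\ge0$,

$$\mathsf E[I_k\|h_k\|^2\mid\mathscr F_k]\le\sigma^2\gamma_k^2, \tag{3}$$

$$V_{k+1}\le V_k+CI_k\|h_k\|, \tag{4}$$

$$\mathsf E[V_{k+1}\mid\mathscr F_k]\le V_k-\lambda_{\min}\gamma_kI_k\|\nabla f_\varepsilon(x_k)\|^2+\frac{L\sigma^2}2\gamma_k^2. \tag{5}$$

*Proof.* The pair $(z_k,\xi_k)$ is independent of $\mathscr F_k$, while $x_k$ and $H_k$ are $\mathscr F_k$-measurable. So (1) gives (3), and Assumption 3 with Lemma 1(a) gives

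$$\mathsf E[I_kh_k\mid\mathscr F_k]=-\gamma_kI_kH_k\nabla f_\varepsilon(x_k). \tag{6}$$

On the event $x_k\notin D$, we have $V_{k+1}\le m=V_k$, so (4) and (5) hold there.

Now let $x_k\in D$. Let $t$ be the first $s\in[0,1]$ with $\varphi(x_k+sh_k)=m$, and let $t=1$ if there is none. In both cases $V_{k+1}\le\varphi(x_k+th_k)$, and $x_k+sh_k\in D$ for $0\le s<t$. Integrating the two bounds of Lemma 1(b) along this segment gives (4) and

$$\varphi(x_k+th_k)\le q(t),\qquad\text{where }\ q(s):=V_k+s\nabla f_\varepsilon(x_k)^Th_k+\frac L2s^2\|h_k\|^2 .$$

If $t<1$, then $q(0)<m\le q(t)$, and convexity of $q$ forces $q(t)\le q(1)$. Thus $V_{k+1}\le q(1)$ in every case. Taking conditional expectations and using (3), (6), and $H_k\succeq\lambda_{\min}\mathbf I$ gives (5). □

We now prove the main theorem.

**Theorem 1** (Almost sure convergence) Let $\{x_k\}$ be generated by (S-SQN) under Assumptions 1, 3, 4, 5, and 6.

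(a) If Assumption 2 holds and $f$ is bounded below, then $\liminf_{k\to\infty}\|\nabla f_\varepsilon(x_k)\|=0$ a.s.

(b) If Assumption 2′ holds and $f$ is strongly convex with parameter $\mu>0$, then $f_\varepsilon$ has a unique minimizer $x_\varepsilon^*$, and a.s. either $x_k\to x_\varepsilon^*$ or $\|x_k\|\to\infty$. In particular, $\{x_k\}$ is bounded a.s. if and only if $x_k\to x_\varepsilon^*$ a.s.

*Proof.* Whenever Lemma 2 applies, taking expectations in (5), summing, and using $V_k\ge0$ gives

$$\lambda_{\min}\sum_k\gamma_k\mathsf E\big[I_k\|\nabla f_\varepsilon(x_k)\|^2\big]\le V_0+\frac{L\sigma^2}2\sum_k\gamma_k^2<\infty. \tag{7}$$

(a) Take $m=\infty$, so that $D=\mathbb R^n$ and $I_k=1$. By (7), $\sum_k\gamma_k\|\nabla f_\varepsilon(x_k)\|^2<\infty$ a.s. The claim follows because $\sum_k\gamma_k=\infty$.

(b) Uniqueness is Lemma 1(c). Fix a positive integer $m$. By (2), $D$ is bounded, so Assumption 2′ supplies a constant $C$ satisfying (1). By (2) and (7),

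$$\sum_k\gamma_k\mathsf E[I_kV_k]<\infty. \tag{8}$$

Squaring (4) gives

$$V_{k+1}^2\le V_k^2+u_k,\qquad u_k:=2CI_kV_k\|h_k\|+C^2I_k\|h_k\|^2 .$$

By (3) and Jensen's inequality, $\mathsf E[I_k\|h_k\|\mid\mathscr F_k]\le\sigma\gamma_k$. Therefore

$$\mathsf E[u_k]\le2C\sigma\gamma_k\mathsf E[I_kV_k]+C^2\sigma^2\gamma_k^2,$$

which is summable by (8). So, on almost every path, both $\sum_ku_k$ and $\sum_k\gamma_kI_kV_k$ are finite.

On such a path, $V_k^2+\sum_{j\ge k}u_j$ is nonnegative and nonincreasing, so $V_k$ has a limit $\ell_m\in[0,m]$. If $0<\ell_m<m$, then $I_kV_k\to\ell_m$, which makes $\sum_k\gamma_kI_kV_k$ infinite. Hence $\ell_m\in\{0,m\}$.

Almost surely this holds for all positive integers $m$ at once. If some $\ell_m$ is zero, then $\varphi(x_k)\to0$, and $x_k\to x_\varepsilon^*$ by (2). Otherwise $\varphi(x_k)\to\infty$, and $\|x_k\|\to\infty$ because $\varphi$ is bounded on bounded sets. The final equivalence follows, since convergent sequences are bounded. □

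**Remark 1** The same device turns the lower limit in (a) into a limit, a conclusion familiar for smooth objectives (Bertsekas and Tsitsiklis 2000; Wang et al. 2017). The numbers $a_k:=\|\nabla f_\varepsilon(x_k)\|$ lie in $[0,C]$ and satisfy $|a_{k+1}-a_k|\le L\|h_k\|$. Taylor's formula for the cube gives

$$a_{k+1}^3\le a_k^3+3La_k^2\|h_k\|+3CL^2\|h_k\|^2 .$$

By (3) and (7), the last two terms have summable expectations. Thus $a_k$ converges a.s., and its limit is zero by (a).

## 4 RATE ANALYSIS

The rate follows from the same inequality (5). As in YNS, we first compare $x_\varepsilon^*$ with the solution $x^*$ of (SO).

**Proposition 1** (Quality of the smoothed solution) Let Assumptions 1, 2′, and 3 hold, and let $f$ be strongly convex with parameter $\mu>0$. Suppose that $f$ is twice differentiable on $B(x^*,\rho)$, with Hessian eigenvalues at most $b_H$ there. If $\varepsilon<\rho$, then $\|x_\varepsilon^*-x^*\|\le b_H\varepsilon/\mu$.

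*Proof.* The Hessian is positive semidefinite, so $\nabla f$ is $b_H$-Lipschitz on $B(x^*,\rho)$. Using (2) at $x^*$ and $\nabla f(x^*)=0$, we get

$$\mu\|x^*-x_\varepsilon^*\|\le\|\nabla f_\varepsilon(x^*)\|\le\mathsf E\big[\|\nabla f(x^*+z)-\nabla f(x^*)\|\big]\le b_H\varepsilon. \qquad\square$$

**Theorem 2** (Rate statements) Let Assumptions 1, 2′, 3, 4, and 5 hold, and let $f$ be strongly convex with parameter $\mu>0$. Run (S-SQN) with $\gamma_0=1/(\mu\lambda_{\min})$ and $\gamma_k=\gamma_0/k$ for $k\ge1$. Fix $M>0$ and let $\Omega_M:=\{\sup_k\|x_k\|\le M\}$. Then there is a constant $C>0$, which may depend on $M$ and $\varepsilon$, such that for all $k\ge2$,

$$\mathsf E\big[(f_\varepsilon(x_k)-f_\varepsilon^*)\mathbf 1_{\Omega_M}\big]\le\frac Ak,\qquad A:=\frac{\kappa C^3\lambda_{\max}^2\,n!!}{\lambda_{\min}^2\mu^2\varepsilon\,(n-1)!!}. \tag{9}$$

If the Hessian condition of Proposition 1 also holds and $\varepsilon<\rho$, then for all $k\ge2$,

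$$\mathsf E\big[\|x_k-x^*\|^2\mathbf 1_{\Omega_M}\big]\le\frac{4A}{\mu k}+\frac{2b_H^2\varepsilon^2}{\mu^2}. \tag{10}$$

In particular, if $\sup_k\|x_k\|\le M$ a.s., then these bounds hold without the indicator.

*Proof.* Choose a finite $m>\max_{B(0,M)}\varphi$, and let $C$ satisfy (1) for the bounded set $D$. Note that $A=L\sigma^2\gamma_0^2$. Put $J_k:=I_0I_1\cdots I_k$ and $e_k:=\mathsf E[J_kV_k]$. Multiply (5) by $J_k$ and take expectations. Since $J_{k+1}\le J_k$ and $2\mu\lambda_{\min}\gamma_k=2/k$, inequality (2) yields

$$e_{k+1}\le\Big(1-\frac2k\Big)e_k+\frac A{2k^2},\qquad k\ge1 .$$

As $e_1\ge0$, this gives $e_2\le A/2$. If $e_k\le A/k$ for some $k\ge2$, then $e_{k+1}\le A(k-1)/k^2\le A/(k+1)$. So $e_k\le A/k$ for all $k\ge2$. On $\Omega_M$ we have $J_kV_k=\varphi(x_k)$, which proves (9).

By (2) and Proposition 1,

$$\|x_k-x^*\|^2\le2\|x_k-x_\varepsilon^*\|^2+2\|x_\varepsilon^*-x^*\|^2\le\frac4\mu\varphi(x_k)+\frac{2b_H^2\varepsilon^2}{\mu^2},$$

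and (10) follows. □

**Remark 2** The statement in YNS has $\lambda_{\max}$ where (9) has $\lambda_{\max}^2$, although their proof also produces the square. Since only the existence of $C$ is asserted, the two forms are equivalent after rescaling $C$ by $\lambda_{\max}^{1/3}$. If $\sup_k\|x_k\|\le M$ a.s., one may also use in (9) any $C$ satisfying (1) for $D=B(0,M)$. No step leaves this convex set, so the proof of Lemma 2 applies with $V_k=\varphi(x_k)$, $I_k=1$, and $t=1$.

If the iterates are only bounded path by path, then $\mathbb P(\Omega_M)\to1$ as $M\to\infty$. Thus (9) and (10) hold on events of probability arbitrarily close to one. The next example shows that the indicator cannot then be removed.

**Example 1** (Pathwise boundedness does not suffice) Let $n=1$, $x_0=0$, $H_k=1$, and

$$F(x,\xi)=\tfrac12x^2+\tfrac14x_+^4+\xi x,$$

where $\xi$ is symmetric with $\mathsf E[\xi^2]<\infty$ and $\mathsf E[\xi^6]=\infty$. Assumptions 1, 2′, 3, 4, and 5 hold with $\lambda_{\min}=\lambda_{\max}=1$. The function $f$ is twice continuously differentiable and strongly convex, with $\mu=1$ and $x^*=0$. With the stepsizes of Theorem 2, the update for $k\ge1$ reads

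$$kx_{k+1}=(k-1)x_k-(z_k+\xi_k)-(x_k+z_k)_+^3 .$$

Summing gives

$$x_{k+1}=-\frac1k\sum_{j=1}^k(z_j+\xi_j)-\frac1k\sum_{j=1}^k(x_j+z_j)_+^3 . \tag{11}$$

The first average tends to zero a.s. by the strong law of large numbers, and the second is nonnegative. So $\{x_k\}$ is a.s. bounded above. The terms of the second average are then bounded, and therefore $\{x_k\}$ is a.s. bounded.

On the other hand, $x_1+z_1$ differs from $-\xi_0$ by a uniformly bounded amount, so $(x_1+z_1)_+^3$ is not square integrable. Hence the second average in (11) is not square integrable, while the first is. It follows that $\mathsf E[x_k^2]=\infty$ for every $k\ge2$. Since $f_\varepsilon(x)\ge x^2/2$, the left sides of (9) and (10) without the indicator are infinite, for every $\varepsilon>0$.

## 5 CONCLUDING REMARKS

The analysis of the S-SQN method reduces to elementary bounds on the capped optimality gap. Summing the descent bound gives stationarity when the objective is bounded below and the gradient second moments are uniformly bounded. Under strong convexity and local moment bounds, squaring the gap gives convergence on almost every bounded path. With the harmonic stepsize, an induction then gives the $\mathscr O(1/k)$ rate on each event $\Omega_M$. The argument does not guarantee that the iterates stay bounded, which requires further conditions on the objective or a safeguard in the scheme.
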